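# Sharp selection thresholds for the G-LASSO under Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-LASSO of sublinear expectation regression splits $N$ observations into blocks of length $n$ and adds an $\ell_1$ penalty to the largest block mean squared residual. It was proposed for long blocks only, on the grounds that it behaves like the LASSO on the noisiest block. We determine how long the blocks have to be. The design is standard Gaussian, the errors are centred normal with block variances anywhere in a given interval, and $d\le p/2$ of the $p$ coefficients are nonzero. With $L=\log(p-d)$, we assume $L\log N\ll d\ll N$ and $\log N=O(L)$. For strong signals the critical block length is of order $L^2$, whatever $d$ is. Longer blocks give the threshold $N=2dL$ of the LASSO on the whole sample, and critical blocks multiply it by an explicit constant. For shorter blocks we find the multiplier on the logarithmic scale; it is $p^{2+o(1)}$ when $n=1$. For many long blocks and $N$ of order $dL$, variance-uncertainty imposes a sharp lower bound on the smallest coefficient, and this bound stops improving at $N=4dL$. All negative results hold along the whole regularization path.

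*Key words:* Sublinear expectation, variance-uncertainty, G-LASSO, variable selection, sharp threshold, effective sample size.

*Running head:* Thresholds for the G-LASSO.

## 1 Introduction

The classical theory of variable selection assumes that the regression errors share one distribution, and it then says precisely how much data are needed. Suppose that $d$ of $p$ coefficients are nonzero and the design is standard Gaussian. Wainwright (2009) showed that the LASSO of Tibshirani (1996) passes from failure to success at the sample size $2d\log(p-d)$, provided the signal is strong enough. See also Zhao and Yu (2006) and Dossal et al. (2012).

When the error variance is only known to lie in an interval, the sublinear expectation of Peng (2008) provides another framework. Lin, Shi, Wang and Yang (2013) built a regression theory on it. They divide the sample into $m$ blocks of length $n$ and minimize the largest block mean squared residual. For variable selection they add an $\ell_1$ penalty and call the result the G-LASSO. Later work on regression under distribution-uncertainty includes Lin et al. (2017) and Li and Yang (2026). Related worst-group criteria appear in Meinshausen and Bühlmann (2015) and Sagawa et al. (2020). For $n=1$ the G-LASSO is, up to the parametrization of its path, the Chebyshev LASSO, whose estimation error under uniform noise was bounded by Yi and Neykov (2024).

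To our knowledge, no selection threshold is known for the G-LASSO when $m>1$. Lin et al. (2013, Section 4) argue from their fixed-dimensional theory that the criterion reduces to the LASSO on the block of largest variance. They conclude that no new theory is needed and that the method suits only high-frequency data. If this reduction held, a single block would have to contain $2d\log(p-d)$ observations. This suggests a question: *how long must the blocks be for the G-LASSO to select the right variables under every admissible pattern of variances?*

We answer it for standard Gaussian designs, centred normal errors and growing sparsity (conditions C1–C3 below). Write $L=\log(p-d)$.

For strong signals, Theorem 3.1 shows that the critical block length is of order $L^2$. If $n\gg L^2$, the G-LASSO has the same threshold as the LASSO on all $N=mn$ observations, even when a block has far fewer observations than there are active variables. If $n\ll L^2$, the threshold is
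$$N=2dL\,\exp\Big\{(1+o(1))\Big[2L-\frac n2\log\Big(1+\frac{4L}n\Big)\Big]\Big\}.$$
We also find the exact constant when $n/L^2$ has a positive finite limit.

Theorems 3.2 and 3.3 treat weak signals. Suppose that $n\gg L^2$, $m\to\infty$ and $N/(dL)$ has a finite limit of at least 4. If the variances range over $[\underline\sigma^2,\overline\sigma^2]$, the boundary for the smallest nonzero coefficient $b$ is
$$d\,b^2=(\overline\sigma^2-\underline\sigma^2)\big(\sqrt{\log(p-d)}+\sqrt{\log d}\,\big)^2 .$$
It involves the width of the variance interval, and it does not involve $N$.

The proofs combine Wainwright's primal-dual witness construction with Gordon's (1988) comparison inequality, used in the manner of Stojnic (2013) and Thrampoulidis, Oymak and Hassibi (2015). Scalar equations similar to ours describe M-estimators when dimension and sample size are proportional (El Karoui et al. 2013; Thrampoulidis, Abbasi and Hassibi 2018). Here their ratio tends to zero, and the dual solution of a nonsmooth problem must be controlled for all tuning parameters at once.

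Section 2 gives the model and the effective sample size. Section 3 states the thresholds, and Section 4 evaluates them numerically. All proofs are in the Appendix.

## 2 Sparse sublinear expectation regression

### 2.1 Model

Let $Y=X\beta+\varepsilon\in\mathbb R^N$, where $N=mn$ and $X$ has columns $X_1,\dots,X_p$. A vector $r\in\mathbb R^N$ has blocks $r_1,\dots,r_m\in\mathbb R^n$. With $|\cdot|$ the Euclidean norm, define the dual pair of norms
$$\|r\|=\max_i|r_i|,\qquad \|r\|_*=\sum_i|r_i| .$$
The G-LASSO with tuning parameter $\lambda>0$ minimizes
$$n^{-1}\|Y-X\tilde\beta\|^2+\lambda\sum_{j=1}^p|\tilde\beta_j| .\tag{2.1}$$
Limits are taken as $N\to\infty$, and $m,n,p,d,b$ may depend on $N$. We use the following conditions.

- **C1.** The entries of $X$ are independent $N(0,1)$. The errors are independent of each other and of $X$, and those in block $i$ are $N(0,\sigma_i^2)$. The *scenario* $\sigma=(\sigma_1,\dots,\sigma_m)$ is any point of $[\underline\sigma,\overline\sigma]^m$, where $0<\underline\sigma\le\overline\sigma$ are fixed.
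- **C2.** Exactly $d$ coordinates of $\beta$ are nonzero, each of absolute value at least $b$, and $db^2\to\infty$.
- **C3.** With $L=\log(p-d)$, we have $d\le p/2$, $d=o(N)$, $\log N=O(L)$ and $L\log N=o(d)$.

Condition C1 is the block model by which Lin et al. approximate $G$-normal errors in their Experiment 3. Its sublinear expectation is $\sup_\sigma E_\sigma$. Put
$$\Delta=\overline\sigma^2-\underline\sigma^2,\qquad \kappa_N=\frac N{2dL}.$$

We say that $\lambda$ *recovers* $\beta$ if (2.1) has a unique minimizer and it has the same sign vector as $\beta$. The G-LASSO *selects consistently* if some deterministic sequence $\lambda_N$ recovers $\beta$ with probability tending to one, uniformly over $\sigma$ and $\beta$. It *fails* if, for some sequence of admissible $\sigma$ and $\beta$,
$$P\{\text{for some }\lambda>0,\text{ some minimizer of (2.1) has the sign vector of }\beta\}\to0 .$$
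Failure thus applies to every tuning rule, including cross-validation.

### 2.2 Effective sample size

By symmetry, take the coefficients on the support $S$ of $\beta$ to be positive. Let $\mathbf 1=(1,\dots,1)'\in\mathbb R^d$, and let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. Then $g=X_S\mathbf 1/\sqrt d$ and $G=X_SU$ are independent and standard Gaussian. A vector supported on $S$ can be written as
$$\tilde\beta_S=\beta_S-a\mathbf 1/\sqrt d-Uv .\tag{2.2}$$
Its residual is $\varepsilon+ag+Gv$. As long as its signs are correct, its penalty depends only on the shrinkage $a$. This leads to the seminorm
$$F(y)=\min_v\|y+Gv\|=\max\{y'\psi:\ G'\psi=0,\ \|\psi\|_*\le1\}.\tag{2.3}$$
The maximizers in (2.3) form the subdifferential $\partial F(y)$.

A *solution at $a$* is a pair $(v,\psi)$ of optimizers for $y=\varepsilon+ag$, and we write $u=\psi/|\psi|$. Almost surely $(\varepsilon,X_S)$ has full column rank, so $\|\psi\|_*=1$. The numbers $|\psi_i|$ are the least favourable weights of the blocks. The optimality condition for the inactive variables is
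$$\max_{j\notin S}|X_j'u|\le g'u/\sqrt d .\tag{2.4}$$
The left side is about $\sqrt{2L}$, so we need to know whether $(g'u)^2$ exceeds $2dL$.

Let $\chi$ be the length of a standard normal vector in $\mathbb R^n$. Put $s^2=\overline\sigma^2+a^2$, $c_i^2=(\sigma_i^2+a^2)/s^2$ and $c=\min_ic_i$. For $t\ge0$ define
$$\varphi(t)=\Big\{\sum_iE(c_i\chi-t)_+^2\Big\}^{1/2},\qquad A(t)=\sum_iE\big[c_i\chi\,(c_i\chi-t)_+\big].$$
For large $N$ there is a unique $\tau>0$ with $A(\tau)=d$. Set
$$N_e=d^2/\varphi(\tau)^2,\qquad \Theta=\Theta(\sigma,a)=2dL/N_e .\tag{2.5}$$
We write $\varphi_*,A_*,\tau_*,\Theta_*$ for these quantities when all $c_i=1$.

**Proposition 2.1** *Under C1 and C3 there are events $\mathcal E_N$, with probability tending to one uniformly in $\sigma$, that have the following property. Take any sequence of scenarios, outcomes in $\mathcal E_N$, real numbers $a$ and solutions $(v,\psi)$ at $a$. Suppose that $c\to1$ and $\Theta\to\theta\in[0,\infty]$. Then:*

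1. *$\limsup\,(g'u)^2/(2dL)\le1/\theta$.*
2. *If $\theta<\infty$, then $\sqrt{2L}\,|v|/s\to\sqrt\theta$ and $F(\varepsilon+ag)\sim s\tau$.*
3. *If $\theta<\infty$ and $|a|\to\infty$, then $(g'u)^2/(2dL)\to1/\theta$ and $g'\psi\sim\operatorname{sign}(a)\,\tau$.*

**Remark 2.1** By part 3, $N_e$ acts as the sample size in (2.4). Informally, a block receives weight proportional to $(c_i\chi-\tau)_+$, and at the threshold this excess has relative size of order $1/L$. Two effects make the weights uneven on that scale. One is the fluctuation of $\chi$, of relative size $n^{-1/2}$. The other is the spread of the $c_i$, of size $\Delta/a^2$. They correspond to the two cases of the next section.

## 3 Variable selection

Below, $Z$ is standard normal and $\mu_k(x)=E(x+Z)_+^k$. The ratio $\mu_2/\mu_1$ increases strictly from $0$ to $\infty$.

**Case 1.** We begin with signals that are strong relative to the variance-uncertainty, in the sense that $\Delta L/(db^2)\to0$. This holds if $b$ is bounded away from zero, and also if $\Delta=0$.

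**Theorem 3.1** *Assume C1–C3 and $\Delta L/(db^2)\to0$.*

1. *Suppose $n/L^2\to\alpha\in(0,\infty]$. If $\alpha=\infty$, let $\kappa_c=1$. Otherwise let*
$$\kappa_c=\frac{\mu_2(x)}{\mu_1(x)^2},\qquad\text{where }x\text{ solves }\ \frac{\mu_2(x)}{\mu_1(x)}=\sqrt{\frac\alpha2}.$$
*The G-LASSO selects consistently if $\liminf\kappa_N>\kappa_c$, and fails if $\limsup\kappa_N<\kappa_c$.*
2. *Suppose $n/L^2\to0$, and let*
$$\Lambda=2L-\frac n2\log\Big(1+\frac{4L}n\Big).$$
*Then $\Lambda\to\infty$. The G-LASSO selects consistently if $\liminf(\log\kappa_N)/\Lambda>1$, and fails if $\limsup(\log\kappa_N)/\Lambda<1$.*

*In both positive statements one may take $\lambda=b\tau_*^2/n$.*

**Remark 3.1**

- (1) For $m=1$, part 1 gives Wainwright's threshold. Since $\kappa_c>1$ for finite $\alpha$, the G-LASSO keeps this threshold exactly when $n\gg L^2$.
- (2) The reduction to a single block is not valid under C3. For example, take $d=\lfloor\sqrt p\rfloor$, $b=1$, $n=\lceil L^3\rceil$ and $N\sim3dL$. The G-LASSO selects consistently although $n/d\to0$.
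- (3) If $L\ll n\ll L^2$, then $\Lambda\sim4L^2/n$. If $n\ll L$, then $\Lambda\sim2L$. So with normal errors the Chebyshev LASSO needs $d\,p^{2+o(1)}$ observations, far more than the number of variables.

**Case 2.** We now let $db^2$ be of order $\Delta L$, so that the scenario matters.

- **C4.** We have $m\to\infty$ and
$$\kappa_N\to\kappa\in(0,\infty),\quad \frac{\sqrt2\,L}{\sqrt n}\to\gamma\in[0,\infty),\quad\frac{\log d}L\to\rho\in[0,1],\quad\frac{\Delta L}{db^2}\to\delta\in(0,\infty).$$

Let $H$ be independent of $Z$, with values in $[0,\infty]$ and $P(H<\infty)>0$. Define
$$\theta(H)=\kappa E(x-H+\gamma Z)_+^2,\qquad\text{where }x\text{ solves }\ \kappa E(x-H+\gamma Z)_+=1 .\tag{3.1}$$
For $H$ with values in $[0,1]$ and $0<z\le1$, put
$$\theta_z=\theta(\delta H/z^2),\qquad J(z,H)=\max\big\{\theta_z,\ z(1+\sqrt{\rho\theta_z})\big\}.$$
Here $z$ is the average shrinkage of the active coefficients as a fraction of $b$. The first entry of $J$ governs false inclusions and the second governs false exclusions.

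**Theorem 3.2** *Assume C1–C4.*

1. *Suppose that the empirical distribution of $(\overline\sigma^2-\sigma_i^2)/\Delta$, $i\le m$, converges to the law of $H$, and that $J(z,H)<1$. Then $\lambda=2zb$ recovers $\beta$ with probability tending to one, uniformly in $\beta$.*
2. *If some $H$ with values in $[0,1]$ satisfies $J(z,H)>1$ for all $z\in[1/3,1]$, then the G-LASSO fails.*

For long blocks the least favourable scenario can be found explicitly.

**Theorem 3.3** *Assume C1–C4 with $\gamma=0$ and $\kappa>1$. Let*
$$\delta_c(\kappa)=\begin{cases}2\sqrt{\kappa-1}/\kappa,&1<\kappa\le2,\\[2pt] 1,&\kappa\ge2 .\end{cases}$$
*The G-LASSO selects consistently if $\delta(1+\sqrt\rho)^2<\delta_c(\kappa)$, and fails if $\delta(1+\sqrt\rho)^2>\delta_c(\kappa)$.*

**Remark 3.2**

- (1) Once $\kappa\ge2$, multiplying the sample size by a constant does not lower the required signal. The cause is the uncertainty of the variance and not its size. When $\Delta=0$, Theorem 3.1 needs only $db^2\to\infty$.
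- (2) We do not treat the boundary cases, bounded $d$, correlated designs or mean-uncertainty. The tuning parameters in the positive statements use $b$ and $d$.

## 4 Numerical illustration

Table 1 evaluates Theorem 3.1(1) at $x=2,1,0,-1,-2$. The last row is the factor $\exp(4L^2/n)$ suggested by part 2. These are values of limiting formulas, and no finite-sample accuracy is claimed.

**Table 1.** Sample size needed by the G-LASSO, as a multiple of $2dL$.

| $\alpha=\lim n/L^2$ | 12.4 | 6.31 | $\pi$ | 1.64 | 0.92 |
|---|---|---|---|---|---|
| $\kappa_c$ | 1.24 | 1.64 | $\pi$ | 10.9 | 80 |
| $\exp(4/\alpha)$ | 1.38 | 1.88 | 3.57 | 11.5 | 76 |

In the limit, blocks of length $12L^2$ cost about a quarter more data than the LASSO needs. Blocks slightly shorter than $L^2$ cost eighty times as much.

## 5 Appendix

### 5.1 Known results

We use the following facts.

- **(i)** (Gordon 1988; Thrampoulidis et al. 2015, Theorem 3.) Let $G,h,\zeta$ be independent and standard Gaussian, let $\mathcal A,\mathcal B$ be compact, and let $f$ be continuous. For every real $k$,
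$$P\Big\{\min_{v\in\mathcal A}\max_{u\in\mathcal B}[u'Gv+f(v,u)]<k\Big\}\le2P\Big\{\min_{v\in\mathcal A}\max_{u\in\mathcal B}\big[|v|h'u+|u|\zeta'v+f(v,u)\big]\le k\Big\}.$$
- **(ii)** (Gaussian concentration; see Davidson and Szarek 2001.) Let $f\ge0$ be a 1-Lipschitz function of a Gaussian vector with covariance at most $I$. Then $|f-(Ef^2)^{1/2}|\le1+x$ with probability at least $1-2e^{-x^2/2}$. With at least the same probability, the singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie within $\sqrt l+x$ of $\sqrt k$.
- **(iii)** (Anderson and Klee 1952.) For a finite convex function on $\mathbb R^N$, the set where the subdifferential has dimension at least $k$ has Hausdorff dimension at most $N-k$.
- **(iv)** (Normal tail bounds.) For $k\to\infty$ independent standard normals, $P\{\max|Z_j|>\sqrt{2\log k}\}\to0$. For fixed $\eta\in(0,1)$ and large $k$, $P\{\max Z_j<(1-\eta)\sqrt{2\log k}\}\le\exp(-k^\eta)$.

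Centring and normalizing a standard normal vector gives a uniform unit vector in $\mathbf 1^\perp$. By (ii) and (iv), its largest absolute coordinate is at most $(1+o_p(1))\sqrt{2\log d/d}$. Its largest coordinate is at least $(1-\eta)\sqrt{2\log d/d}$, except with probability $\exp(-d^{\eta'})$ for some $\eta'>0$. We refer to these two statements as (iv) as well.

### 5.2 Proofs

Let $B$ be the unit ball of $\|\cdot\|$, and let dist denote Euclidean distance. Consider $x=(x_0,x_1,x_2)$ with $x_2\ge0$ and $\overline\sigma^2x_0^2+x_1^2+x_2^2\le1$. Put $y_x=x_0\varepsilon+x_1g$ and
$$\Phi_x(t)^2=\sum_iE\Big(\sqrt{x_0^2\sigma_i^2+x_1^2+x_2^2}\;\chi-t\Big)_+^2 .$$

**Lemma 5.1** *Let $e_N=C\sqrt{\log N}$ with $C$ a large constant. With probability tending to one uniformly in $\sigma$, the following hold for all such $x$ and all $t\ge0$:*
$$\min_{|v|=x_2}\operatorname{dist}(y_x+Gv,tB)\ \ge\ \Phi_x(t)-x_2\sqrt d-e_N,\tag{5.1}$$
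$$\max_{|u|=1}\big[y_x'u-t\|u\|_*-x_2|G'u|\big]\ \le\ \Phi_x(t)-x_2\sqrt d+e_N.\tag{5.2}$$

**Proof.** Fix $x$ and $t$. Recall that $\operatorname{dist}(y,tB)=\max_{|u|\le1}[y'u-t\|u\|_*]$. So (i) applies to the left side of (5.1), and the auxiliary min-max is at least $\operatorname{dist}(y_x+x_2h,tB)-x_2|\zeta|$.

The negative of the left side of (5.2) is $\min_{|u|=1}\max_{|v|=x_2}[u'Gv-y_x'u+t\|u\|_*]$. Apply (i) to $G'$. The auxiliary min-max is at least $x_2|\zeta|-\operatorname{dist}(y_x-x_2h,tB)$.

Both distances have second moment $\Phi_x(t)^2$. By (ii), applied to them and to $|\zeta|$, the two inequalities hold with $e_N/2$ in place of $e_N$, except with probability $N^{-K}$. Here $K$ can be made arbitrarily large by the choice of $C$.

With probability tending to one, $\varepsilon$, $g$ and $G$ have Euclidean or operator norm at most $N$. Both sides are then $N^{O(1)}$-Lipschitz in $(x,t)$, and a union bound over a grid covers $t\le N$. For $t>N$, use $\Phi_x(N)\le1$: (5.1) is trivial, and the left side of (5.2) decreases in $t$. $\Box$

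**Proof of Proposition 2.1** Let $\mathcal E_N$ be the event of Lemma 5.1.

*Step 1: scalar inequalities.* Put $y=(\varepsilon+ag)/s$, $\ell=\|u\|_*=1/|\psi|$ and $M=y'u=F(y)\ell$. Define $\omega_0\in[0,\pi/2)$ by $\tan\omega_0=|v|/s$, and set
$$t_1=F(y)\cos\omega_0,\qquad q=\sqrt d\sin\omega_0 .$$
Take $x=(\cos\omega_0/s,\ a\cos\omega_0/s,\ \sin\omega_0)$ and $t=t_1$ in (5.1). The left side is zero and $\Phi_x\ge\varphi$. Hence, for every $a$,
$$\varphi(t_1)\le q+e_N.\tag{5.3}$$
Next take $x=(\cos\omega/s,\ a\cos\omega/s,\ c\sin\omega)$ in (5.2). Now $\Phi_x\le\varphi$ and $G'u=0$. Optimizing over $\omega\in[0,\pi/2]$ gives
$$\sqrt{M^2+c^2d}\le t\ell+\varphi(t)+e_N\qquad(t\ge0).\tag{5.4}$$
The choices $x=(0,\pm c,0)$ and $x=(\pm c/\overline\sigma,0,0)$ also have $\Phi_x\le\varphi$. With $t=t_1$ and (5.3) they give
$$c\max\{|g'u|,\ |\varepsilon'u|/\overline\sigma\}\le M+\sqrt d+2e_N.\tag{5.5}$$

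The function $\varphi$ is strictly decreasing. It is convex, being an $L^2$ norm of nonnegative convex functions. Differentiation gives $\varphi-t\varphi'=A/\varphi$, which is therefore nonincreasing. Put $\nu=\sqrt{N_e}$ and $q_0=\varphi(\tau)=d/\nu$. Since $A\ge\varphi^2$, we have $q_0\le\sqrt d\le\nu$. The tangent at $\tau$ gives
$$\varphi(t)\ge q_0+(1-t/\tau)(\nu-q_0)\qquad(t\ge0).\tag{5.6}$$

Let $Q=\sqrt{M^2+d}$, $q_1=d/Q$ and $\bar q=\max\{q,q_0,q_1,\sqrt{d/L}\}$. Then $\bar q\le\sqrt d$, and $e_N=o(\bar q)$ by C3. We show that $q$, $q_0$ and $q_1$ differ by $o(\bar q)$.

*Step 2: comparing $q$ and $q_1$.* We have $\sqrt{M^2+c^2d}\ge Q-(1-c^2)q_1$ and $c\to1$. So (5.4) gives
$$Q\le t\ell+\varphi(t)+o(\bar q)\quad\text{uniformly in }t\ge0.\tag{5.7}$$
Define $\omega_1\in(0,\pi/2]$ by $\sin\omega_1=\sqrt d/Q$. By (5.7) and (5.3),
$$Q-o(\bar q)\le t_1\ell+\varphi(t_1)\le M\cos\omega_0+q+e_N=Q\cos(\omega_0-\omega_1)+e_N.\tag{5.8}$$
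Also $Q\{1-\cos(\omega_0-\omega_1)\}\ge Q(\sin\omega_0-\sin\omega_1)^2/2=(q-q_1)^2/(2q_1)$. Hence $q=q_1+o(\bar q)$. Every inequality in (5.8) is tight up to $o(\bar q)$, so $\varphi(t_1)=q+o(\bar q)$.

*Step 3: comparing $q_1$ and $q_0$.* Put $R=t_1/\tau$ and $D=\varphi(t_1)-q_0$, so that $D=q_1-q_0+o(\bar q)$. Multiply (5.7) at $t=\tau$ by $R$, and use $t_1\ell\le Q-\varphi(t_1)+e_N$ from (5.8). Together with (5.6), this gives
$$(1-R)(\nu-q_0)\ \le\ D\ \le\ (1-R)(Q-q_0)+(1+R)\,o(\bar q).\tag{5.9}$$

Suppose that $D\ge\eta\bar q$ along a subsequence, for some $\eta>0$. Then $R<1$, and (5.9) gives $Q-q_0\ge(1-o(1))(\nu-q_0)$. Thus $Q\ge(1-o(1))\nu$ and $q_1\le(1+o(1))q_0$, a contradiction.

Suppose instead that $D\le-\eta\bar q$. Then $R>1$, and (5.9) gives
$$(R-1)\{Q-q_0-o(\bar q)\}\le(1+o(1))|D|\le(1+o(1))(R-1)(\nu-q_0).$$
Since $\bar q\le\nu$, we get $Q\le(1+o(1))\nu$ and $q_1\ge(1-o(1))q_0$, again a contradiction. Hence $D=o(\bar q)$.

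*Step 4: conclusion.* We have $q_0\sqrt{2L/d}=\sqrt\Theta$. Steps 2 and 3 therefore give
$$M^2/(2dL)\to1/\theta,\qquad\sqrt{2L}\,\sin\omega_0\to\sqrt\theta .$$
Part 1 follows from (5.5).

Let $\theta<\infty$. Then $\omega_0\to0$ and $\bar q=O(\sqrt{d/L})$, while $\nu,Q\ge d/\bar q\gg\bar q$. So (5.9) forces $R\to1$, that is, $F(y)\sim\tau$. This proves part 2.

Finally, $a\,g'u=sM-\varepsilon'u$, and $\varepsilon'u=O(M)$ by (5.5). If $|a|\to\infty$, then $g'u\sim\operatorname{sign}(a)M$. Dividing by $\ell$ gives $g'\psi\sim\operatorname{sign}(a)\tau$, which proves part 3. $\Box$

The next two lemmas turn the proposition into a sufficient condition and a necessary one. Both assume C1–C3.

**Lemma 5.2** *Fix $z,\theta_0\in(0,1)$ with $\limsup z(1+\sqrt{\theta_0\log d/L})<1$, and put $a_N=z\sqrt d\,b$. Suppose that $\Theta_*=O(1)$, and that the scenarios satisfy $\limsup\Theta(\sigma,a)\le\theta_0$ whenever $a\sim a_N$. Then any deterministic $\lambda\sim2zb\tau_*^2/n$ recovers $\beta$ with probability tending to one, uniformly in $\beta$.*

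**Proof.** By a diagonal argument, there is $\eta\in(0,1)$ such that $\Theta\le1$ on $I_N=[(1-\eta)a_N,(1+\eta)a_N]$ for large $N$. On this interval $c\to1$, because $a_N\to\infty$.

We claim that $\tau\sim\tau_*$ on $I_N$. Indeed, $c^2A_*(t/c)\le A(t)\le A_*(t)$. By (5.6) and the monotonicity of $A_*/\varphi_*$,
$$A_*(t)\ge(2dL/\Theta_*)(1-t/\tau_*)\qquad(t\le\tau_*).$$
The claim follows since $L/\Theta_*\to\infty$.

Consider the linearized criterion
$$n^{-1}\|\varepsilon+ag+Gv\|^2-\lambda\sqrt d\,a .\tag{5.10}$$
It almost surely has a unique minimizer $(\hat a,\hat v)$. To see this, write it as $n^{-1}\|\varepsilon+X_Sw\|^2-\xi'w$ with $\xi=\lambda\mathbf 1$. The minimizer is unique for almost every $\xi$, because the conjugate function is finite and convex. Replacing $X_S$ by $kX_SO$, with $k>0$ and $O$ orthogonal, amounts to replacing $\xi$ by $O\xi/k$. The laws of $X_S$ and $kX_SO$ are equivalent, so Fubini's theorem gives uniqueness at our $\xi$.

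After minimizing over $v$, (5.10) is a convex function of $a$. Its subgradients are $(2/n)F\,g'\psi-\lambda\sqrt d$, where $F=F(\varepsilon+ag)$ and $\psi\in\partial F(\varepsilon+ag)$. By Proposition 2.1, applied along subsequences, on $\mathcal E_N$ these equal
$$(2\tau_*^2/n)\{a-a_N+o(a_N)\}$$
uniformly on $I_N$. Hence $\hat a\sim a_N$.

Choose $\psi$ giving the zero subgradient at $\hat a$, as a function of $(\varepsilon,X_S)$. Then $(2/n)F\,X_S'\psi=\lambda\mathbf 1$. Proposition 2.1 gives
$$g'u\ge(1-o(1))\sqrt{2dL/\theta_0},\qquad|\hat v|\le(\sqrt{\theta_0}+o(1))\,a_N/\sqrt{2L}.$$
The inactive columns are independent of $u$. By (iv), (2.4) holds strictly with probability tending to one.

The law of $\hat v$ is rotation invariant. So by (iv), with probability tending to one,
$$\max_j\big|\hat a/\sqrt d+(U\hat v)_j\big|\le zb\big(1+\sqrt{\theta_0\log d/L}+o(1)\big)<b .$$
The vector (2.2) then has the correct signs and satisfies the optimality conditions of (2.1). Since (2.4) is strict, every minimizer of (2.1) vanishes off $S$ and is nonnegative on $S$. It therefore minimizes (5.10) and coincides with ours. $\Box$

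**Lemma 5.3** *With probability tending to one, the following holds for all $\lambda>0$ at once. If a minimizer of (2.1) has the correct signs, and has coordinates $(a,v)$ in (2.2), then there is a solution $(v,\psi)$ at $a$ with*
$$g'u\ge(1-o(1))\sqrt{2dL}.\tag{5.11}$$
*In particular, the G-LASSO fails if $\liminf\Theta_*>1$.*

**Proof.** The optimality conditions provide a solution $(v,\psi)$ at $a$ that satisfies (2.4). As $F$ is homogeneous, $\psi$ belongs to
$$\mathcal P=\bigcup_{|\omega|\le\pi/2}\partial F(y_\omega),\qquad y_\omega=\varepsilon\cos\omega+g\sin\omega .$$
We show that $\mathcal P$ has a fine net of polynomial size.

*Step 1: local oscillation.* For $\xi>0$ let $K_\xi(y)=E_hF(y+\xi h)-F(y)$, with $h$ standard normal. Suppose that $\psi\in\partial F(y)$, $\tilde\psi\in\partial F(\tilde y)$ and $|\tilde y-y|\le\xi$. The subgradient inequalities at $y$ and $\tilde y$ give
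$$F(y+\xi h)-F(y)-\xi\psi'h\ \ge\ \big\{(\tilde\psi-\psi)'(\xi h-\tilde y+y)\big\}_+ .$$
Taking expectations and using $E(Z-1)_+>1/13$, we get $|\tilde\psi-\psi|\le13K_\xi(y)/\xi$.

The coordinates of $y_\omega$ are independent normals, independent of $G$, with standard deviations at least $\sigma_0=\min(\underline\sigma,1)$. Adding $\xi h$ raises each standard deviation by at most $\xi^2/(2\sigma_0)$. Since $F$ is 1-Lipschitz, a coupling gives $EK_\xi(y_\omega)\le\xi^2\sqrt N/(2\sigma_0)$.

*Step 2: total oscillation.* Cut $[-\pi/2,\pi/2]$ into $k$ equal closed arcs with midpoints $\omega_l$. Put $\xi=\pi N/k$ and $V_l=26K_\xi(y_{\omega_l})/\xi$. On the event $|\varepsilon|+|g|\le N$, whose probability tends to one, the part $\mathcal P_l$ of $\mathcal P$ coming from arc $l$ has diameter at most $V_l$.

By Step 1, $E\sum_lV_l=O(N^{3/2})$ uniformly in $k$. By Fatou's lemma and Markov's inequality, with probability tending to one we have $\sum_lV_l\le N^2$ for infinitely many $k$.

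*Step 3: the net.* Almost surely every $\partial F(y_\omega)$ is a point or a segment. Indeed, let $\mathcal S$ be the cone on which $\partial F$ has dimension at least two. By (iii), it almost surely contains neither $\varepsilon$ nor $\pm g$. Given $G$ and $\varepsilon$, the set $\{(y-\varepsilon)/a:y\in\mathcal S,\ a\ne0\}$ has dimension at most $N-1$, so $g$ almost surely avoids it.

Take $k$ as in Step 2, and call arc $l$ small if $V_l\le N^{-2}$. Group the small arcs by the integer part of $N^2\sum_{l'<l}V_{l'}$. Consecutive sets $\mathcal P_l$ intersect, so each of the $O(N^4)$ groups contributes a set of diameter at most $2N^{-2}$.

There are at most $N^4$ other arcs. Along a subsequence $k\to\infty$, they shrink to at most $N^4$ points $\omega$. By upper semicontinuity of $\partial F$, their sets $\mathcal P_l$ eventually lie within $N^{-2}$ of the segments $\partial F(y_\omega)$, each of length at most 2. Hence $\mathcal P$ has a net of $O(N^6)$ points and mesh $O(N^{-2})$, determined by $(\varepsilon,X_S)$.

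*Step 4: the inactive columns.* On $\mathcal P$ we have $|\psi|\ge m^{-1/2}$, so the directions $u$ of the net have mesh $O(N^{-3/2})$. With probability tending to one, $\max_j|X_j|\le3\sqrt N$. Passing to the net then changes each $X_j'u$ by $O(1/N)$.

Condition on $(\varepsilon,X_S)$. By (iv), the probability that some net direction has $\max_{j\notin S}|X_j'u|<(1-\eta)\sqrt{2L}$ is $O(N^6\exp(-e^{\eta L}))$. By C3 this tends to zero for every $\eta\in(0,1)$. Together with (2.4), this proves (5.11).

For the last assertion take $\sigma_i\equiv\overline\sigma$. Then $c=1$ and $\Theta=\Theta_*$ for every $a$, so (5.11) contradicts Proposition 2.1(1). $\Box$

**Proof of Theorem 3.1** Let $E_k(t)=E(\chi-t)_+^k$ and
$$T(t)=\frac{2L\varphi_*(t)^2}{A_*(t)}=\frac{2L}{1+tE_1(t)/E_2(t)} .$$
The density of $\chi$ is log-concave, so $E_2$ is log-concave. Since $E_2'=-2E_1$, the function $T$ is nonincreasing. Moreover, $\Theta$ is a weighted average of the numbers $T(\tau/c_i)\le T(\tau)$. Hence
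$$A(t)\ge d\ \Rightarrow\ \max(\Theta,\Theta_*)\le T(t),\qquad A_*(t)\le d\ \Rightarrow\ \Theta_*\ge T(t).\tag{5.12}$$

We use Lemma 5.2 with $z=1/2$, which is allowed for every $\theta_0<1$ because $\log d\le L$. For $a\sim\sqrt d\,b/2$ we have $1-c^2=o(1/L)$ uniformly in $\sigma$. So consistent selection follows if we find $t$ with $\lim T(t)<1$ and $A(t)\ge d$ in all scenarios. By Lemma 5.3, failure follows if we find $t$ with $\lim T(t)>1$ and $A_*(t)\le d$.

*Part 1.* Put $\gamma=\sqrt{2/\alpha}$ and $t=\sqrt n\{1-x/(2L)\}$. Let $H_i=2L(1-c_i)$ and
$$W_i=\frac{2L}{\sqrt n}(c_i\chi-t)_+=\Big(x-H_i+c_i\frac{2L}{\sqrt n}(\chi-\sqrt n)\Big)_+ .$$
Then
$$\frac{2L\varphi(t)^2}d=\frac{\kappa_N}m\sum_iEW_i^2,\qquad\frac{A(t)}d=\frac{\kappa_N}m\sum_i\Big\{\Big(1-\frac x{2L}\Big)EW_i+\frac{EW_i^2}{2L}\Big\}.\tag{5.13}$$
Here $2L(\chi-\sqrt n)/\sqrt n$ converges to $\gamma Z$ in distribution and in all moments, and $\max_iH_i\to0$. Thus, with $x>0$ if $\gamma=0$,
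$$\frac{A(t)}{d\kappa_N}\to E(x+\gamma Z)_+,\qquad T(t)\to\frac{E(x+\gamma Z)_+^2}{E(x+\gamma Z)_+}.$$
The first limit also holds for $A_*$. The second is strictly increasing in $x$. It equals one at a point $x_c$ with $E(x_c+\gamma Z)_+=1/\kappa_c$. Take $x$ slightly below $x_c$ if $\liminf\kappa_N>\kappa_c$, and slightly above $x_c$ if $\limsup\kappa_N<\kappa_c$.

*Part 2.* Let $t^2=n+4kL$, with $k$ in a compact subset of $(0,\infty)$. Put $w=t-(n-1)/t=(4kL+1)/t$, which tends to infinity. The density $f$ of $\chi$ satisfies
$$e^{-wx-x^2}\le f(t+x)/f(t)\le e^{-wx}\qquad(x\ge0).$$
So $E_1(t)\sim f(t)/w^2$ and $E_2(t)\sim2f(t)/w^3$. Consequently $T(t)\sim4L/(tw)\sim1/k$.

Let $\Lambda_k=2kL-(n/2)\log(1+4kL/n)$. Stirling's formula gives $tf(t)\asymp\sqrt n\,e^{-\Lambda_k}$, uniformly in $n\ge1$. Therefore
$$\frac{A_*(t)}d\sim\frac{m\,tf(t)}{d\,w^2}\asymp\kappa_N\,\frac{n+L}{L\sqrt n}\,e^{-\Lambda_k}.$$
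From $x-\log(1+x)=\int_0^xy(1+y)^{-1}dy$ we see that $\Lambda\asymp L^2/(n+L)\to\infty$, and that $\Lambda_k/\Lambda$ lies between $k$ and $k^2$. The factor $(n+L)/(L\sqrt n)$ lies between a multiple of $\Lambda^{-1/2}$ and 2. Hence
$$\log\{A_*(t)/d\}=\log\kappa_N-\Lambda_k+o(\Lambda).$$
For failure, take $k$ slightly below one. For selection, take $k$ slightly above one, and use $A(t)\ge c^2A_*(t/c)$ together with $t^2/c^2=n+4(k+o(1))L$. $\Box$

**Proof of Theorem 3.2** We first record three properties of (3.1).

First, the root $x$ is unique, and $h\mapsto E(x-h+\gamma Z)_+^k$ is bounded and continuous on $[0,\infty]$. So $\theta(H)$ is continuous in $\gamma$ and in the law of $H$.

Second, for bounded $H$, $\theta(kH)$ is nondecreasing in $k\ge0$. By continuity it suffices to treat $\gamma>0$. Put $W=(x(k)-kH+\gamma Z)_+$, where $x(k)$ is the root. Since $EW$ is constant, $x'(k)=E[H\mid W>0]$, and so
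$$\frac{\mathrm d}{\mathrm dk}EW^2=-2P(W>0)\operatorname{Cov}(W,H\mid W>0).$$
The normal law has a decreasing mean residual life, so $E[W\mid H,W>0]$ is nonincreasing in $H$. The covariance is therefore nonpositive.

Third, suppose that $c\to1$ and that the empirical law of $H_i=2L(1-c_i)$ converges on $[0,\infty]$ to that of $\tilde H$, with $P(\tilde H<\infty)>0$. Then (5.13) gives $\tau\sim\sqrt n$ and $\Theta\to\theta(\tilde H)$. Note also that $H_i=(1+o(1))L(\overline\sigma^2-\sigma_i^2)/a^2$ uniformly in $i$ when $|a|\to\infty$.

*Part 1.* By the third property, $\tau_*^2\sim n$, $\Theta_*=O(1)$, and $\Theta\to\theta_z$ whenever $a\sim z\sqrt d\,b$. Apply Lemma 5.2 with $\theta_0=\theta_z$.

*Part 2.* The hypothesis survives a small change in the law of $H$. So we may assume that $H\in\{0\}\cup[h_0,1]$ for some $h_0>0$, and that $0<\pi_0=P(H=0)<1/\kappa$. As $m\to\infty$, there are scenarios for which the numbers $(\overline\sigma^2-\sigma_i^2)/\Delta$ lie in this set and have the limiting law of $H$. Let every nonzero coefficient equal $b$.

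By (ii), with probability tending to one, every matrix $(\varepsilon_i/\sigma_i,g_i)$ has operator norm at most $(1+o(1))\sqrt n$. We work on this event, on $\mathcal E_N$, and on the event of Lemma 5.3. We need one more event.

*Claim.* Let $\mathcal V$ be the set of $v$ occurring in a solution $(v,\psi)$ at some $a\in[0,\sqrt d\,b]$ with $m|\psi|^2\le2\kappa$. If $\rho>0$, then with probability tending to one,
$$\max_j(Uv)_j\ge(1-o(1))\,|v|\sqrt{2\log d/d}-2/N\quad\text{for all }v\in\mathcal V.\tag{5.14}$$

To prove this, take such a solution. Put $w_i=|\psi_i|$, and let $G_i$ be block $i$ of $G$. The blocks with $w_i\ge1/(2m)$ carry weight at least $1/2$. By the Cauchy–Schwarz inequality there are at least $m/(8\kappa)$ of them.

By (ii) and a union bound over $2^m$ sets, with probability tending to one, every set $\mathcal I$ of at least that many blocks satisfies $\sum_{i\in\mathcal I}G_i'G_i\succeq(n|\mathcal I|/4)I$. This uses $n\to\infty$ and $d=o(N)$. Hence $\sum_iw_iG_i'G_i\succeq I$ for large $N$.

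Let $r=\varepsilon+ag+Gv$. Optimality gives $\psi_i=w_ir_i/\|r\|$, so $\sum_iw_iG_i'r_i=0$. If $\tilde v$ is optimal at $\tilde a$, then
$$\|r\|^2+|\tilde v-v|^2\le\sum_iw_i|r_i+G_i(\tilde v-v)|^2\le\|\varepsilon+ag+G\tilde v\|^2\le\big(\|r\|+2|a-\tilde a|\,\|g\|\big)^2 .$$
Since $\sqrt d\,b=O(\sqrt L)$, this gives $|\tilde v-v|^2\le N^{O(1)}|a-\tilde a|$ on $\mathcal V$. So $\mathcal V$ has a $1/N$-net of size $N^{O(1)}$.

Now replace $G$ by $GO$, with $O$ an independent uniform orthogonal matrix. The law of the data is unchanged, and $\mathcal V$ becomes $O'\mathcal V$. Apply (iv) to each rotated net point. The union bound is valid because $\rho>0$ implies $\log N=O(\log d)$. This proves the claim.

Suppose that for infinitely many $N$, some outcome in all these events admits a minimizer with correct signs. Take $(a,v,\psi)$ from Lemma 5.3. Correct signs give
$$a/\sqrt d+\max_j(Uv)_j<b,\tag{5.15}$$
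and in particular $a<\sqrt d\,b$. Also $g'u\le\|g\|/|\psi|$, so (5.11) gives
$$m|\psi|^2\le\kappa+o(1).\tag{5.16}$$
After passing to a subsequence, one of the following holds.

*(a) $a$ is bounded.* Put $y=(\varepsilon+ag)/s$. There are $m_0\sim\pi_0m$ blocks with $c_i=1$, and the other $c_i$ are bounded away from one. By (5.3),
$$\sqrt{m_0}\,\{E\chi-F(y)\}\le\varphi(F(y))\le\sqrt d+e_N,$$
so $F(y)\ge(1-o(1))\sqrt n$. On the other hand, $F(y)=y'\psi\le(1+o(1))\sqrt n\sum_ic_i|\psi_i|$. Thus the $m_0$ blocks carry weight $1-o(1)$, and $m|\psi|^2\ge1/\pi_0-o(1)$. This contradicts (5.16).

*(b) $a\to-\infty$.* We may assume that $\Theta\to\theta\in[0,\infty]$. By (5.11) and Proposition 2.1(1), $\theta\le1$. Part 3 of the proposition then gives $g'u<0$, contradicting (5.11).

*(c) $a\to\infty$ and $a/(\sqrt d\,b)\to z\in[0,1]$.* By the third property, $\Theta\to\theta_z$, where the value at $z=0$ means the limit as $z\downarrow0$. As in (b), $\theta_z\le1$.

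Since $\rho\le1$, the inequality $J(1/3,H)>1$ implies $\theta_{1/3}>1$. By the second property, $z>1/3$. Now $J(z,H)>1$ forces $z(1+\sqrt{\rho\theta_z})>1$, and in particular $\rho>0$. By (5.16), $v\in\mathcal V$. By Proposition 2.1(2) and (5.14), and since $b\gg1/N$, the left side of (5.15) is at least
$$b\{z(1+\sqrt{\rho\theta_z})-o(1)\}>b .$$
This contradiction completes the proof. $\Box$

**Proof of Theorem 3.3** We first show that for $\gamma=0$ and $D>0$,
$$\max_{0\le H\le D}\theta(H)=\begin{cases}1/\kappa+\kappa D^2/4,&\kappa D\le2,\\ D,&\kappa D\ge2 .\end{cases}\tag{5.17}$$
The variable $W=(x-H)_+$ has mean $1/\kappa$ and lies in $[w,w+D]$, where $w=(x-D)_+$. From $E(W-w)(w+D-W)\ge0$ we get
$$\kappa EW^2\le2w+D-\kappa w(w+D).$$
Over $w\ge0$, the right side is largest at $w=(1/\kappa-D/2)_+$, which gives the upper bound in (5.17). It is attained by $H\in\{0,D\}$ with $P(H=0)=\min\{1/2,1/(\kappa D)\}$. The right side of (5.17) is strictly increasing in $D$ and equals one at $D=\delta_c(\kappa)$.

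Put $z_c=1/(1+\sqrt\rho)$. If $\delta/z_c^2<\delta_c$, choose $z<z_c$ with $\delta/z^2<\delta_c$. Then $J(z,H)<1$ for every $H$ with values in $[0,1]$. Every sequence of scenarios has a subsequence whose empirical laws converge. So Theorem 3.2(1) gives consistent selection with $\lambda=2zb$.

If $\delta/z_c^2>\delta_c$, choose $H$ with $\theta_{z_c}>1$. By monotonicity, $\theta_z>1$ for all $z\le z_c$. To handle larger $z$, note that
$$\theta(k\tilde H)\ge k^2\theta(\tilde H)\qquad(0<k\le1).$$
Indeed, if $x$ is the root for $k\tilde H$, then $\kappa E(x/k-\tilde H)_+=1/k\ge1$, so $x/k$ is at least the root for $\tilde H$.

For $z=yz_c$ with $y>1$, this gives $\sqrt{\theta_z}\ge y^{-2}$. Since $\rho\le1$,
$$z(1+\sqrt{\rho\theta_z})\ge\frac{y+\sqrt\rho/y}{1+\sqrt\rho}>1 .$$
Thus $J(z,H)>1$ for all $z$, and Theorem 3.2(2) applies. $\Box$

## References

Anderson, R. D. and Klee, V. L. (1952). Convex functions and upper semi-continuous collections. *Duke Math. J.*, **19**, 349-357.

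Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317-366. North-Holland.

Dossal, C., Chabanol, M.-L., Peyré, G. and Fadili, J. (2012). Sharp support recovery from noisy random measurements by $\ell_1$ minimization. *Appl. Comput. Harmon. Anal.*, **33**, 24-43.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.*, **110**, 14557-14562.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.*, **1317**, 84-106. Springer.

Li, X. and Yang, S. (2026). Robust linear regression under latent group heterogeneity. arXiv:2604.24534.

Lin, L., Dong, P., Song, Y. and Zhu, L. (2017). Upper expectation parametric regression. *Statist. Sinica*, **27**, 1265-1280.

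Lin, L., Shi, Y., Wang, X. and Yang, S. (2013). Sublinear expectation linear regression. arXiv:1304.3559.

Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Ann. Statist.*, **43**, 1801-1830.

Peng, S. (2008). Multi-dimensional $G$-Brownian motion and related stochastic calculus under $G$-expectation. *Stochastic Process. Appl.*, **118**, 2223-2253.

Sagawa, S., Koh, P. W., Hashimoto, T. B. and Liang, P. (2020). Distributionally robust neural networks for group shifts. *International Conference on Learning Representations*.

Stojnic, M. (2013). A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory*, **64**, 5592-5628.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. Mach. Learn. Res.*, **40**, 1683-1709.

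Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B*, **58**, 267-288.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, **55**, 2183-2202.

Yi, Y. and Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, **30**(1). arXiv:2108.07630.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.*, **7**, 2541-2563.
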